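# A trade-off between corners and accuracy in tessellation hashing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neylon's locality-sensitive hash slices $\mathbb{R}^d$ into cells by families of parallel hyperplanes and stores each point under all corners of its cell. In $\ell_2$, simplices achieve a deterministic approximation factor $c\le d+1$ with $d+1$ corners, while cubes achieve $c=2\sqrt d$ with $2^d$ corners. We ask how many corners are needed in between.

For *regular* partitions, a class containing both examples and all lattice dicings, we show that $\exp(\Omega(d^2/c^2))$ corners are necessary. For $6\sqrt d\le c\le d$, we show that $\exp(O((d^2/c^2)\log d))$ corners suffice. We find the corresponding exponent in every $\ell_p$. Without any regularity assumption, and in every norm, we prove that $\exp(\Omega(d/(c\sqrt{\log d})))$ corners are necessary. In particular, no sliced partition with polynomially many corners per cell improves on the simplex hash by more than a factor $O(\log^{3/2}d)$ in any $\ell_p$.

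## 1 Introduction.

This paper concerns the following approach to near neighbor search, due to Neylon [8]. Fix a tessellation of $\mathbb{R}^d$ by convex polytopes, and use the corners of the cell containing a point as its hash keys. Points that are close enough always share a key, and points that are far enough apart never do. The ratio of these two distances is the approximation factor. The number of corners is the number of table entries per stored point, and also the number of lookups per query.

The tessellations analyzed in [8] are of the following kind. Throughout, $d\ge2$.

DEFINITION 1.1. *A* sliced partition *is given by a locally finite set of hyperplanes, called* slices, *in finitely many directions. Its* cells *are the closures of the regions cut out by the slices. Each cell must be bounded and lie between two slices of each direction. For a norm $\|\cdot\|$, put*

$$D_0=\sup_{P\cap P'\ne\emptyset}\ \sup_{x\in P,\,y\in P'}\|x-y\|,\qquad D_1=\inf_{P\cap P'=\emptyset}\ \inf_{x\in P,\,y\in P'}\|x-y\|,$$

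*where $P,P'$ range over cells. The* approximation factor *is $c=D_0/D_1$.*

Two cells meet exactly when they share a corner, so these are the quantities of [8]. We write $k$ for the largest number of corners of a cell, and assume that $c$ and $k$ are finite.

Neylon works out the two extremes. Cubes have $k=2^d$ and $c=2\sqrt d$ in $\ell_2$. His simplicial partitions $\mathcal O$ and $\mathcal V$ have $k=d+1$, with $c=2d$ in every $\ell_p$ for $\mathcal O$ and $c\le d+1$ in $\ell_2$ for $\mathcal V$. This leaves a wide range unexplored. Could cells with $d^{10}$ corners, or $2^{\sqrt d}$, be as accurate as cubes?

### 1.1 Related bounds

Lower bounds for general hashes, such as [9], do not answer this question. The ball-shaped filters of Andoni and Indyk [1], made free of false negatives by Wei [15], use about $d^{O(1)}e^{O(d/c^2)}$ keys per point in $\ell_2$. This is polynomial at $c=\sqrt d$. Any obstruction at that accuracy must therefore come from the way the keys are generated.

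Bounds of the form $d/\log k$ are known for sparse partitions [6] and secluded partitions [14]. They concern a stronger requirement, namely that an entire small ball meet at most $k$ cells. In corner hashing only pairs of points have to agree, and a small ball may meet exponentially many cells.

Choudhary, Kachanovich and Wintraecken [4] compute the quality of the simplices in all Coxeter triangulations. Neylon conjectures that $\mathcal V$ is optimal among sliced partitions into isometric simplices [8, Conjecture 4.1]. We know of no earlier lower bound that exploits slicing for cells of arbitrary shape.

### 1.2 Our contributions

Our sharpest result assumes that corners are not spaced much more finely than slices.

DEFINITION 1.2. *A sliced partition is* $\theta$-regular *if each direction has a linear functional $a\neq0$, constant on the slices of that direction, such that (i) the values of $a$ on consecutive slices differ by at most $1$, and (ii) the values of $a$ at any two corners are equal or differ by at least $1/\theta$.*

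We say *regular* when $\theta=O(1)$. Cubes, $\mathcal O$ and $\mathcal V$ are $1$-regular, as is every lattice dicing in the sense of Erdahl and Ryshkov [5]. The arrangements of the classical affine Weyl groups are $2$-regular. The property is preserved by products and by invertible linear maps.

Below, $C$ denotes an absolute constant, and for $p\in[1,\infty]$ we put
$$\alpha=\max(1/2,\ 1-1/p).$$

THEOREM 1.3. *Every $\theta$-regular sliced partition satisfies, in $\ell_p$,*
$$c\ \ge\ \frac{d}{C\,\theta\,\min(d,\ln k)^{\alpha}}.$$

THEOREM 1.4. *For every $p$ and every integer $1\le j\le d$, there is a $1$-regular sliced partition with $k\le(\lceil d/j\rceil+1)^j$ and $c\le 6d/j^{\alpha}$ in $\ell_p$.*

Take $j=\lfloor\ln k/\ln(d+1)\rfloor$. For every budget $d+1\le k\le2^d$, the two theorems then determine the best factor of a regular partition to within $O((\log d)^\alpha)$. In $\ell_2$, no regular partition beats the cube by more than a constant, and matching the cube up to a constant takes $2^{\Omega(d)}$ corners.

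The next bound needs no regularity.

THEOREM 1.5. *Every sliced partition satisfies, in every norm,*
$$c\ \ge\ \frac{d}{C\ln k\,\sqrt{\ln d}}.$$

This establishes Neylon's conjecture up to a factor $O(\log^{3/2}d)$ in a much larger class. The cells need not be isometric or simplices, provided they have $d^{O(1)}$ corners. By Theorem 1.4, the bound is tight in $\ell_\infty$ up to a factor $O(\log^{3/2}d)$. In $\ell_2$ it leaves a gap for irregular partitions, which we do not close (see §4).

Neylon also studies pairs in random position. For a periodic partition, let $f(D)$ be the probability that $x$ and $x+Dw$ share a key, where $x$ is uniform modulo the periods and $w$ is a uniform Euclidean unit vector. Let $D_{1/2}=\sup\{D:f(D)\ge1/2\}$.

THEOREM 1.6. *In $\ell_2$, a periodic sliced partition with $n$ directions has*
$$D_0/D_{1/2}\ \ge\ d/(C\ln k\sqrt{\ln n}).$$
*For each $1\le j\le d$ there is a periodic $1$-regular one with $n\le d^2$, $k\le(\lceil d/j\rceil+1)^j$ and $D_0/D_{1/2}\le C(d/j+\ln d)$.*

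Thus, for regular partitions, insisting that every close pair be found squares the exponent in the number of corners, up to logarithms.

| partitions | guarantee | $\ln k$ is at least of order | achieved with $\ln k$ of order |
|---|---|---|---|
| regular | all pairs | $d^2/c^2$ | $(d^2/c^2)\log d$ |
| all sliced | all pairs | $d/(c\sqrt{\log d})$ | $(d^2/c^2)\log d$ |
| periodic, $d^{O(1)}$ directions | random pairs | $d/(c\sqrt{\log d})$ | $(d/c)\log d$ |

Table 1: Corners needed for a factor $6\sqrt d\le c\le d$ in $\ell_2$. In the last row, $c$ stands for $D_0/D_{1/2}$.

## 2 Regular partitions

In this section we prove Theorems 1.3 and 1.4. A *circuit* is a minimal linearly dependent family. The lower bound rests on a dichotomy for circuits of slice normals. If all circuits are short, cells have many corners. If there are many long circuits, then $D_1$ is small compared with the spacing of the slices.

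### 2.1 Crossing a simplex

The two observations here apply to all sliced partitions. The first is a quantitative form of Neylon's remark that points on disjoint faces of a cell lie in cells that do not meet [8, Lemma 2.2]. We need it for every simplex bounded by slices, whether or not it is a cell.

LEMMA 2.1. *Let $l\ge1$, and let $\beta_0,\dots,\beta_l$ be affine functions whose zero sets are slices. Suppose that $\sum_i\beta_i\equiv1$ and that their linear parts $g_i$ span a space of dimension $l$. Then for all $u\in\mathbb{R}^d$,*
$$\sum_i|g_i(u)|\le 2\|u\|/D_1 .$$

*Proof.* By homogeneity and continuity, it suffices to show that $\|u\|\ge D_1$ whenever $\sum|g_i(u)|>2$ and no $g_i(u)$ vanishes.

Since $\sum g_i=0$, the positive values $g_i(u)$ add up to more than $1$ and the negative ones to less than $-1$. So there are $s_i\in(0,1)$ with $-\sum s_ig_i(u)=1$. The map $x\mapsto(\beta_i(x))_i$ is onto the hyperplane of vectors with sum $1$. We may therefore choose $x$ with $\beta_i(x)=-s_ig_i(u)$ for all $i$.

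Then $\beta_i(x+u)=(1-s_i)g_i(u)$ has the opposite sign to $\beta_i(x)$. A point common to a cell containing $x$ and a cell containing $x+u$ would be a zero of every $\beta_i$, which is impossible. Hence $\|u\|\ge D_1$. □

**Positive circuits.** Let $F$ be a face of a cell, possibly the cell itself, with $\dim F\ge1$. Within its affine hull, $F$ is given by inequalities $\lambda_i\ge0$, one for each facet, and each of them comes from a slice. Let $g_i$ be the linear part of $\lambda_i$ on the direction space of $F$.

Because $F$ is bounded, the cone $\{\kappa\ge0:\sum\kappa_ig_i=0\}$ is nonzero. Its extreme rays are supported on circuits, and we call them *positive circuits*. For each of them, $\sum\kappa_i\lambda_i$ is a positive constant. In particular, the facets in a positive circuit have no common point.

### 2.2 Short and long circuits

Fix a $\theta$-regular partition, and let $A$ be its set of functionals from Definition 1.2. For $J\subset A$, a *circuit over $J$* is a subset of $A\setminus J$ that is minimally dependent modulo $\operatorname{span}J$.

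If $J\subset J'$, then every circuit $\Gamma$ over $J'$ is contained in a circuit over $J$. To see this, choose $J''\subset J'$ to be a basis of $\operatorname{span}J'$ modulo $\operatorname{span}J$. Up to scale, $\Gamma\cup J''$ has exactly one dependency modulo $\operatorname{span}J$, and its support contains $\Gamma$.

LEMMA 2.2. *Let $J\subset A$ be independent and let $L\ge2$. If every circuit over $J$ has at most $L$ elements, then $k\ge\exp((d-|J|)/L)$.*

*Proof.* Choose one slice for each element of $J$, and let $X$ be their intersection (with $X=\mathbb{R}^d$ if $J$ is empty). It has dimension $d-|J|$ and is tiled by faces of cells.

Let $F\subset X$ be a face of positive dimension, and take a positive circuit of its facets. If two of these facets come from the same direction, the circuit has size $2$. Otherwise it is a circuit over the set $J'\supset J$ of functionals that are constant on $F$. In either case it has at most $L$ facets.

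Each corner of $F$ is missed by at least one of these facets. So one facet contains at most a fraction $1-1/L$ of the corners of $F$. By induction on dimension, $F$ has at least $(1-1/L)^{-\dim F}\ge e^{(\dim F)/L}$ corners. Now take $\dim F=\dim X$. □

LEMMA 2.3. *If $\Gamma\subset A$ is a single functional or a circuit over $\emptyset$, then*
$$\sum_{a\in\Gamma}|a(u)|\le2\|u\|/D_1\quad\text{for all }u.$$

*Proof.* For a single functional $a$, take consecutive slices $a=z$ and $a=z'$. Apply Lemma 2.1 to $\beta_0=(a-z)/(z'-z)$ and $\beta_1=1-\beta_0$, and use $|z'-z|\le1$.

For a circuit, write $\sum_{a\in\Gamma}\kappa_aa=0$ with all $\kappa_a\neq0$, and let $a_0$ minimize $|\kappa_a|$. Choose a slice $a=z_a$ for each $a\in\Gamma$, and put $\sigma=\sum\kappa_az_a$. As $z_{a_0}$ runs through its possible values, $\sigma$ is unbounded in both directions and moves in steps of at most $|\kappa_{a_0}|$. So we can arrange that $0<\sigma\le|\kappa_{a_0}|$.

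The functions $\beta_a=\kappa_a(z_a-a)/\sigma$ satisfy the hypotheses of Lemma 2.1, and $|\kappa_a|/\sigma\ge1$ for every $a$. □

### 2.3 The lower bound

To combine the inequalities from several circuits we use a volume estimate, whose proof is deferred to the appendix. Here $|\cdot|$ denotes the volume of a set, and $B_p$ is the unit ball of $\ell_p^d$.

LEMMA 2.4. *Let $T$ be an $N\times d$ matrix with $d/2<N\le d$. Suppose its rows are divided into blocks $T_b$ of $L$ rows each, with $\|T_bu\|_1\le\|u\|_p$ for all $b$ and $u$. Then*
$$|T(B_p)|^{1/N}\le 530\,(d/L)^\alpha/d .$$

*Proof of Theorem 1.3.* We first find an integer $L$ with
$$d/L\le6\min(d,\ln k),\tag{2.1}$$
together with an independent set $J\subset A$ of size $N>d/2$. The set $J$ will be divided into blocks of size $L$, each of which is a singleton or lies in a circuit over $\emptyset$.

If $d<6\ln k$, take $L=1$ and let $J$ be any basis in $A$. One exists because the cells are bounded.

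Otherwise take $L=\lfloor d/(3\ln k)\rfloor\ge2$, and start from $J=\emptyset$. As long as $|J|\le d/2$, some circuit over $J$ has more than $L$ elements, since otherwise Lemma 2.2 would give $k\ge e^{d/(2L)}\ge k^{3/2}$. Any $L$ elements of this circuit are independent modulo $\operatorname{span}J$, and they lie in a circuit over $\emptyset$. Add them to $J$ as a new block, and repeat. In both cases (2.1) holds.

Let $T:\mathbb{R}^d\to\mathbb{R}^N$ have the elements of $J$ as its rows. This map is onto. By Lemma 2.3, the matrix $(D_1/2)T$ satisfies the hypothesis of Lemma 2.4. Hence
$$|T(D_0B_p)|^{1/N}\le1060\,c\,(d/L)^\alpha/d.\tag{2.2}$$

Now let $Z$ be the image under $T$ of the set of all corners. By regularity, distinct points of $Z$ are at $\ell_\infty$ distance at least $1/\theta$. So $Z$ has upper density at most $\theta^N$. Every point of $\mathbb{R}^d$ is within distance $D_0$ of a corner, so the translates of $T(D_0B_p)$ by $Z$ cover $\mathbb{R}^N$. It follows that the left side of (2.2) is at least $1/\theta$. Together with (2.1), this proves the theorem. □

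### 2.4 Products of simplices

The partition $\mathcal O$ is sliced by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_{i'}\in\mathbb Z$. Its cells are simplices with integer corners, and it has $D_1=1$ in $\ell_1$ and $D_0=2$ in $\ell_\infty$ [8, §2.2]. We take products of copies of $\mathcal O$, as is done for secluded partitions in [14]. For $p<2$ we also rotate.

*Proof of Theorem 1.4.* Let $m=\lceil d/j\rceil\le2d/j$. Arrange the $d$ coordinates in $m$ columns whose heights are $\lfloor d/m\rfloor$ or $\lceil d/m\rceil$. These heights lie between $j/4$ and $j$. There are at most $j$ rows, each of length at most $m$.

Let $\mathcal P_j$ be the product of one copy of $\mathcal O$ for each row. It is $1$-regular and has $k\le(m+1)^j$. If $u$ joins points of intersecting cells, then $\|u\|_\infty\le2$. If $u$ joins points of disjoint cells, then some row of $u$ has $\ell_1$ norm at least $1$.

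For $p\ge2$ this gives $D_0\le2d^{1/p}$ and $D_1\ge m^{1/p-1}$, so $c\le4d/j^{1-1/p}$.

For $p<2$, let $H$ be the orthogonal map that applies the orthonormal discrete cosine transform to each column. In a column of height $h$, its matrix entries have absolute value at most $\sqrt{2/h}\le\sqrt{8/j}$. Every row of $Hu$ therefore has $\ell_1$ norm at most
$$\sqrt{8/j}\,\|u\|_1\le\sqrt{8/j}\;d^{1-1/p}\|u\|_p .$$
So the partition $H^{-1}\mathcal P_j$ has $D_1\ge\sqrt{j/8}\;d^{1/p-1}$. Also, $\|Hu\|_\infty\le2$ implies $\|u\|_2\le2\sqrt d$, and hence $\|u\|_p\le2d^{1/p}$. This gives $c\le2\sqrt8\,d/\sqrt j<6d/\sqrt j$. □

## 3 Arbitrary sliced partitions

Without regularity, widely spaced slices need not produce large cells, and the last step of §2.3 fails. We look instead at the set of points that receive a given key.

### 3.1 Stars

The *star* $U_v$ of a corner $v$ is the union of the cells containing $v$. A cell contains $v$ exactly when it lies on the same side as $v$ of every slice that misses $v$. Hence $U_v$ is a convex polytope whose facets lie in slices. Its diameter is at most $D_0$.

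An accurate partition cannot have stars with many facets. The proof of this is in the appendix.

LEMMA 3.1. *In any norm, $c\ge1$. If $c\le d$, then every star has at most $d^9$ facets.*

On the other hand, a polytope with few facets loses its overlap with a translate nearly as fast as a cube does. For a convex body $U$, write $g_U(u)=|U\cap(U+u)|/|U|$.

LEMMA 3.2. *Let $U$ be a $d$-dimensional polytope with at most $M$ facets, and let $\varepsilon>0$. If the average of $g_U$ over a convex body $B$ is at least $2\varepsilon$, then*
$$\left(\frac{|U|}{|B|}\right)^{1/d}\ge\frac{d\,\varepsilon^{1/d}}{4e\,\ln(1/\varepsilon)\sqrt{2\ln(2M)}} .$$

The proof assembles known tools. The comparison of $g_U$ with the polar projection body goes back to Schmuckenschläger [11]. The volume of that body is estimated as in Giannopoulos and Papadimitrakis [7]. The surface area of polytopes with few facets is studied by Ball, Böröczky and Naor [3].

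*Proof.* The statement is invariant under volume-preserving linear maps, so we may assume that $U$ has the least surface area among its images under such maps. Let $n_i$ be the outer unit facet normals, let $\sigma_i$ be the facet areas divided by $|U|$, and let $S=\sum\sigma_i$. Petty's theorem [10] says that in this position $\sum w_in_in_i^{T}=I$, where $w_i=d\sigma_i/S$.

Put $\phi(u)=\frac12\sum\sigma_i|\langle n_i,u\rangle|$. By Cauchy's projection formula, the right derivative of $t\mapsto g_U(tu)$ at $0$ is $-\phi(u)$. The Brunn–Minkowski inequality shows that $g_U$ is log-concave, and $g_U(0)=1$. Hence $g_U\le e^{-\phi}$.

The geometric Brascamp–Lieb inequality [2] states that when $\sum w_in_in_i^T=I$, nonnegative integrable functions $f_i$ satisfy $\int\prod f_i(\langle n_i,u\rangle)^{w_i}du\le\prod(\int f_i)^{w_i}$. With $f_i(t)=e^{-S|t|/(2d)}$ it gives
$$|\{\phi\le1\}|=\frac1{d!}\int e^{-\phi}\le\frac1{d!}\left(\frac{4d}S\right)^d\le\left(\frac{4e}S\right)^d .$$
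Since $g_U\le1$, the hypothesis implies that $g_U\ge\varepsilon$ on at least an $\varepsilon$ fraction of $B$. At these points $\phi\le\ln(1/\varepsilon)$, so
$$(\varepsilon|B|)^{1/d}\le4e\ln(1/\varepsilon)/S.\tag{3.1}$$

It remains to bound $S$ from below. Let $K=\{y:\langle n_i,y\rangle\le1\text{ for all }i\}$ and $\tau=\sqrt{2\ln(2M)}$. A standard Gaussian vector lies in $\tau K$ with probability at least $1-Me^{-\tau^2/2}=1/2$. Its density is at most $(2\pi)^{-d/2}$, so $|K|^{1/d}\ge1/\tau$.

The support function of $K$ satisfies $h_K(n_i)\le1$. Minkowski's first inequality [12] now gives
$$S\ \ge\ \sum_i\sigma_ih_K(n_i)\ \ge\ d\left(\frac{|K|}{|U|}\right)^{1/d}\ge\ \frac{d}{\tau|U|^{1/d}} .$$
Substituting this into (3.1) finishes the proof. □

### 3.2 All pairs

*Proof of Theorem 1.5.* We have $k\ge3$ and $c\ge1$, so we may assume that $c\le d$ and $\ln k\le d$. Let $B$ be the ball of radius $D_1$ about the origin in the given norm.

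For $u$ in the interior of $B$ and any $x$, the points $x$ and $x-u$ lie in a common star. Let $W$ be the finite set of corners whose stars meet $RB$, for a large number $R$. Then
$$\sum_{v\in W}|U_v\cap(U_v+u)|\ge|RB|.\tag{3.2}$$
These stars lie in $(R+c)B$, and almost every point is in at most $k$ of them. For large $R$, therefore,
$$\sum_{v\in W}|U_v|\le k\,|(R+c)B|\le\tfrac43k\,|RB|.\tag{3.3}$$

Average (3.2) over $u\in B$ and compare with (3.3). For some star $U$, the average of $g_U$ over $B$ is at least $1/(4k)$. Apply Lemma 3.2 with $\varepsilon=1/(8k)$, and with $M=d^9$ from Lemma 3.1. Here $\varepsilon^{1/d}\ge1/(3e)$ and $\ln(1/\varepsilon)\le3\ln k$. Finally, $U$ lies in a translate of $cB$, so $(|U|/|B|)^{1/d}\le c$. □

### 3.3 Random pairs

*Proof of Theorem 1.6.* The points that share a key with $x$ form a union of convex sets containing $x$, so $f$ is nonincreasing. Also $D_{1/2}\le D_0$, so we may assume that $\ln k\le d$.

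Repeat the preceding proof with $B$ the Euclidean ball of radius $D_{1/2}$, and with $D_0/D_{1/2}$ in place of $c$. By periodicity, the left side of (3.2) has average at least $(1/2-o(1))|RB|$ over $u\in B$ as $R\to\infty$. This exceeds $|RB|/3$ for large $R$. By (3.3), some star again has average overlap at least $1/(4k)$. A star has at most two facets in each direction, so Lemma 3.2 applies with $M=2n$. This gives the lower bound.

For the upper bound, use the partition $\mathcal P_j$ of §2.4, which has at most $d^2$ directions and $D_0\le2\sqrt d$. Write $w=\gamma/\|\gamma\|_2$, where $\gamma$ is a standard Gaussian vector. By the usual chi-squared tail bounds, with probability at least $1/2$ we have $\|\gamma\|_2^2=\Omega(d)$, and every row of $\gamma$ has squared length $O(m+\ln d)$.

In that event, Cauchy–Schwarz shows that every row of $w$ has $\ell_1$ norm $O((m+\ln d)/\sqrt d)$. Two points share a key whenever every row of their difference has $\ell_1$ norm less than $1$. Hence $D_{1/2}=\Omega(\sqrt d/(m+\ln d))$. □

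## 4 Future work

Two gaps remain. The smaller one is the factor of up to $\log d$ between the exponents in Theorems 1.3 and 1.4. If the products are optimal, then regular partitions with polynomially many corners have $c=\Omega(d)$. We have proved only $\Omega(d/\sqrt{\log d})$ in $\ell_2$.

The larger gap concerns irregular partitions. The proof of Theorem 1.5 averages over pairs, and Theorem 1.6 shows that such averaging cannot give an exponent much above $d/c$. We expect, but have not proved, that regularity is unnecessary.

CONJECTURE 4.1. *Every sliced partition of $\mathbb{R}^d$ with approximation factor $c$ in $\ell_2$ has a cell with $\exp(\Omega(d^2/c^2))$ corners.*

Our lower bounds say nothing about convex tessellations that are not cut out by whole hyperplanes. Their stars need not be convex, and may have exponentially many facets.

## A Appendix

**Proof of Lemma 2.4.** Let $q$ be the exponent dual to $p$, let $r=\min(q,2)=1/\alpha$, and put $\mu=d^{1/r-1/q}$.

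Fix a block $T_b$ with columns $w_1,\dots,w_d\in\mathbb{R}^L$. For every sign vector $\xi\in\{\pm1\}^L$, duality gives $\|T_b^{T}\xi\|_q\le1$, and hence $\|T_b^{T}\xi\|_r\le\mu$. For uniformly random $\xi$, Khinchin's inequality [13] states that $\mathbb E|\langle w,\xi\rangle|\ge\|w\|_2/\sqrt2$. Since $r\ge1$,
$$\sum_i\|w_i\|_2^r\le2^{r/2}\,\mathbb E\sum_i|\langle w_i,\xi\rangle|^r\le(\sqrt2\,\mu)^r .$$

Let $s_1,\dots,s_L$ be the singular values of $T_b$. The function $t^{r/2}$ is concave, so Jensen's inequality, applied to each diagonal entry, gives
$$\sum_ls_l^r=\operatorname{tr}\,(T_b^{T}T_b)^{r/2}\le\sum_i\|w_i\|_2^r .$$
By the inequality of arithmetic and geometric means, $(\prod_ls_l)^{1/L}\le\sqrt2\,\mu L^{-1/r}$. Fischer's inequality $\det(TT^{T})\le\prod_b\det(T_bT_b^{T})$ then yields
$$\det(TT^{T})^{1/(2N)}\le\sqrt2\,\mu L^{-1/r}.$$

Next we cover $B_p$ by Euclidean balls. A point of $d^{1/p}B_p$ has $\ell_1$ norm at most $d$. Rounding its coordinates toward zero moves it a Euclidean distance of at most $\sqrt d$, to an integer point of $\ell_1$ norm at most $d$. There are at most $2^d\binom{2d}d\le8^d$ such integer points. So $B_p$ is covered by $8^d$ balls of radius $d^{1/2-1/p}$.

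The unit ball of $\mathbb{R}^N$ has volume at most $(2\pi e/N)^{N/2}$. Using $N>d/2$ and $1/p+1/q=1$, we obtain
$$|T(B_p)|^{1/N}\le8^{d/N}\,d^{1/2-1/p}\cdot\sqrt2\,\mu L^{-1/r}\cdot\sqrt{\frac{2\pi e}N}\le64\sqrt{8\pi e}\;\frac{(d/L)^{1/r}}d .$$
The constant is less than $530$. □

**Proof of Lemma 3.1.** Scale so that $D_1=1$, and let $B$ be the unit ball of the norm.

**Cells are wide.** We claim that $B\subset P-P$ for every cell $P$. Let $\lambda_i\ge0$ be the facet inequalities of $P$, with linear parts $g_i$.

If $u\notin P-P$, then no $x$ satisfies $\lambda_i(x)\ge\max(0,-g_i(u))$ for all $i$. By Farkas' lemma, there is $\kappa\ge0$ with $\sum\kappa_ig_i=0$ such that $\sum\kappa_i\max(0,-g_i(u))$ exceeds the constant $\sum\kappa_i\lambda_i$. This inequality is linear in $\kappa$, so it holds for some positive circuit. Normalize that circuit so that $\sum\kappa_i\lambda_i\equiv1$. Then $\sum|\kappa_ig_i(u)|>2$, and Lemma 2.1 gives $\|u\|>1$. This proves the claim, and with it $c\ge1$.

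If $z$ is the centroid of $P$, then $z-P\subset d\,(P-z)$; see [12]. Hence $P$ contains $z+B/(d+1)$.

**Counting slices.** Suppose $c\le d$. By John's theorem, choose a Euclidean norm with $\|u\|_2\le\|u\|\le\sqrt d\,\|u\|_2$. All lengths and areas below refer to it. Each cell has diameter at most $d$ and contains a ball of radius $\rho=1/((d+1)\sqrt d)$. Its surface area is therefore at most $d/\rho$ times its volume.

Fix a corner $v$. Let $E$ be the ball of radius $R=d^2$ about $v$, and let $\omega_i$ be the volume of the unit ball of $\mathbb{R}^i$. The cells meeting $E$ have total volume at most $\omega_d(R+d)^d\le e\,\omega_dR^d$. So the total area of the slices inside $E$ is at most $(d/\rho)\,e\,\omega_dR^d$.

A slice containing a facet of $U_v$ passes within distance $d$ of $v$. Its area inside $E$ is at least
$$\omega_{d-1}R^{d-1}(1-d^{-2})^{(d-1)/2}\ge\tfrac12\,\omega_{d-1}R^{d-1}.$$
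Since $\omega_d\le2\omega_{d-1}$, the number of such slices is at most $4edR/\rho=4e\,d^{7/2}(d+1)\le d^9$. □
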